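# A Dissimilarity Paradox and a Correlation-Ratio Law in Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Li (2022) asked whether a dissimilar source can raise the convergence rate in a target regression to the global rate, that of the total sample size. We answer this question for logistic regression with an emerging covariate. The covariate is independent of the permanent ones, has an unknown distribution, and is recorded in only $n$ observations. Suppose that $N$ historical observations lack it and that the covariates are of Gaussian type. Then the minimax effective sample size for the permanent coefficients is, up to subpolynomial factors,
$$n_\rho=\max\{n^{1-\rho}N^{\rho},\,N^{2\rho/(1+\rho)}\},$$
where $\rho$ is the correlation ratio of the linear predictor on the permanent covariates. We then add $N$ observations from a source that has its own coefficients and shares only the distribution of the unrecorded covariate. The effective sample size becomes $\max\{n_\rho,n_{\rho_P},\Delta^2N\}$. Here $\rho_P$ is the correlation ratio of the source, and $\Delta$ is the *difference* between the two coefficients of the emerging covariate. Thus a dissimilar source gives the global rate, while an exact copy of the target does not. For bounded covariates, historical data give the effective sample size $n^{1-\omega}N^\omega$, where $\omega$ is a harmonic measure.

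## 1 Introduction

### 1.1 Problem setup and article frame

New variables keep entering data streams and medical studies. A regression that includes such an emerging variable $Z$ must be fitted to a small recent sample, although many more observations exist on the permanent variables $(X,Y)$ and on other outcomes.

Lin and Li (2022) proposed to use all these data, including data from a source model $P$ that does not resemble the target model $Q$. They argued that the coefficient $\gamma$ of $X$ can then be estimated at the global rate, and they compared this with Stein's paradox. Their analysis treats the estimation error of a matrix of moment ratios as negligible, and it contains no lower bound. Their question therefore remains:

- *What is the best rate for $\gamma$ when every nuisance quantity must be estimated, and can a dissimilar source really improve it?*

For logistic regression with an independent emerging variable, the answer is as follows.

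- *Historical data improve the rate polynomially, but stop short of the global rate. A source with the same distribution of $Z$ closes the gap, provided that $Z$ acts differently in the source than in the target.*

Section 2 describes the models, the relationships between them and the estimators. Section 3 states the matching upper and lower bounds. Section 4 treats bounded covariates, and Section 5 concludes. All proofs are in the Appendix.

### 1.2 Similarity conditions and related issues

Transfer learning theory usually bounds a distance between source and target, and its rates deteriorate as that distance grows (Li et al., 2022; Tian and Feng, 2023; Chakraborty and Maity, 2026). Heterogeneity is known to help in identifying a shared structure (Rigobon, 2003; Tripuraneni et al., 2020). Our paradox is of this second kind, with an unknown distribution as the shared structure.

For missing covariates and external information, semiparametric theory with comparable sample sizes gives improvements by a constant factor (Robins et al., 1994; Chatterjee et al., 2016; Hu et al., 2022). Faster rates have been obtained recently in other settings. Chen (2026) obtains the global rate for some parameters of a fully parametric tilting model. Tang et al. (2026) obtain a faster rate when an external estimator has small bias. Zamolodtchikov (2026) finds rates that multiply powers of two sample sizes in nonparametric regression under covariate shift.

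In logistic regression, omitting even an independent covariate attenuates the other coefficients (Gail et al., 1984). Taylor et al. (2023) therefore transfer only ratios of coefficients from the reduced model. Our subject is the remaining scale.

The closest work on this scale is Ishwaran (1996). He considers one sample from an unknown multiple of $W+U$, where only the law of $W$ is known. He shows that tail restrictions on $U$ identify the multiple, at rates slower than the parametric one. We take from him the idea of reading the scale in the tail. We also use the bridge distribution of Wang and Louis (2003) and the standard moment-matching method for lower bounds. Harmonic measure is the classical exponent in analytic continuation (Trefethen, 2020). To our knowledge, none of the three rates below has been obtained before.

### 1.3 The models under study and main contributions

Both $P$ and $Q$ are logistic models, and the distributions of all covariates are unknown. The contributions are these.

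(i) We determine the minimax exponent for combining complete and historical data (Theorem 3.1). It is given by a correlation ratio.

(ii) We determine the minimax exponent when a source is added, uniformly in the dissimilarity $\Delta$ (Theorem 3.2). The source contributes a term $\Delta^2N$ that increases with the dissimilarity. The estimator adapts to $\Delta$ and to the correlation ratios.

(iii) We show that the gain from historical data does not require extreme covariate values. It remains polynomial for bounded covariates, and we find its exponent (Theorem 4.1).

## 2 Transfer learning for logistic models

### 2.1 Models

#### 2.1.1 Data conditions

Let $\sigma(x)=1/(1+e^{-x})$. The target model $Q$ is
$$\Pr(Y=1\mid X,Z)=\sigma(\gamma^TX+U),\qquad U=\alpha+\theta^TZ. \tag{2.1}$$
We observe $n$ independent copies of $(X,Z,Y)$ and an independent historical sample of $N$ copies of $(X,Y)$. The dimensions and the constants $\kappa,L,M\ge2$ are fixed. We write $\ell=\log N$, and $\phi$ for the standard normal density in any dimension.

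- *C0. $X$ and $Z$ are independent, and $n\le N\le n^\kappa$.*
- *C1. $|\alpha|\le L$, $\ L^{-1}\le|\gamma|,|\theta|\le L$, and $\mathrm{Cov}(Z)\succeq M^{-1}I$.*
- *C2. The density of $X$ lies between $M^{-1}\phi$ and $M\phi$, and $Ee^{a^TZ}\le Me^{|a|^2/2}$ for all $a$.*

When a source is present, $Z$ is real-valued and the source model $P$ is
$$\Pr(Y^P=1\mid X^P,Z^P)=\sigma(\beta^TX^P+U^P),\qquad U^P=\alpha_P+\theta_PZ^P. \tag{2.2}$$
We observe a further independent sample of $N$ copies of $(X^P,Y^P)$. The variable $Z^P$ is never observed.

- *C3. The source satisfies C0–C2 with its own parameters and its own covariate $X^P$. The variable $Z^P$ has the same distribution as $Z$, and $\theta\theta_P>0$.*

The only relation assumed between the coefficients is the sign of $\theta\theta_P$. A known negative sign is handled by replacing $Y^P$ with $1-Y^P$. Put
$$\Delta=|\theta_P-\theta|,\qquad b_0=\theta_P/\theta,\qquad a_0=\alpha_P-b_0\alpha .$$
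Then $U^P$ is distributed as $a_0+b_0U$.

Throughout, $c$ and $C$ are positive constants that depend only on the fixed quantities defining the model. They may change from line to line, and $n$ is taken large.

#### 2.1.2 Why the logistic model is the hard case

Consider a canonical generalized linear model with variance function $V(\mu)=v_0+v_1\mu+v_2\mu^2$ (Morris, 1982), and let $X\sim N(0,I)$ be independent of $Z$. Stein's identity, as used by Lin and Li, gives $E[XY]=\gamma E\,\mathrm{Var}(Y\mid X,Z)$. Also $EV(Y)=(1+v_2)E\,\mathrm{Var}(Y\mid X,Z)$. Hence
$$\gamma=(1+v_2)E[XY]/EV(Y).$$
So historical data alone give the global rate for normal responses of known variance, for Poisson responses, and for binomial responses with at least two trials. For a binary response the formula reads $0/0$.

In (2.1), let $m(x)=E[Y\mid X=x]=E\sigma(\gamma^Tx+U)$. The gradient $D=\nabla m(0)=\gamma E\sigma'(U)$ gives the direction of $\gamma$. It remains to estimate one scale $g_0=\gamma^T\mathbf e>0$, for a convenient vector $\mathbf e$.

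### 2.2 Exact relationships between the models

We call $G$ a *test function* if
$$G(u)=G(-\infty)+\int\sigma(x+u)\,\lambda_G(dx)$$
for a finite signed measure $\lambda_G$. For a candidate scale $g>0$, define
$$H_G(g)=G(-\infty)+\int m(x\mathbf e/g)\,\lambda_G(dx),\qquad \mu_G=EG(U).$$
Historical data estimate $H_G(g)$, complete data estimate $\mu_G$, and $H_G(g_0)=\mu_G$.

For $1/2\le r<1$, let $R_r$ be independent of $U$ and have the bridge density
$$q_r(y)=\frac{\sin\pi r}{2\pi r(\cosh y+\cos\pi r)}.$$
Wang and Louis (2003) proved that
$$\sigma(x)=E\sigma\{(x+R_r)/r\}\quad\text{for all real }x. \tag{2.3}$$

**Lemma 2.1.** *Let $r=g_0/g\in[1/2,1)$ and $\delta=1-r$. Then $H_G(g)=EG\{(U+R_r)/r\}$. If $G\ge0$, then for all $u$ and $0<h\le1$,*
$$\frac{EG\{(u+R_r)/r\}-G(u/r)}{\delta}\ge\frac1\pi\int_{|y|>h}G\Big(\frac{u+y}r\Big)e^{-|y|}dy-\frac{4G(u/r)}h-8h\sup_{|z-u/r|\le2h}|G''(z)|.$$

**Remark 2.1.** *Overstating the scale by a fraction $\delta$ has the same effect as giving $U$ an exponential tail of weight $\delta$. A test function that is small where $U$ usually lies, and large farther out, detects this tail.*

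We next relate $P$ to $Q$. Define $H_G^P$ in the same way from the source regression $m_P$ and a unit vector $\mathbf e_P$ such that $g_0'=\beta^T\mathbf e_P\in[1/(2L),L]$. Let
$$G_y(u)=\exp\{-4L^6(u-y)^2\},\qquad G_{y,a,b}(u)=G_y\{(u-a)/b\},$$
and let $(g',a,b)$ range over the box $\mathcal B=[1/(2L),L]\times[-2L^3,2L^3]\times[L^{-2},L^2]$.

**Lemma 2.2.** *These Gaussian functions are test functions, with $\lambda_G(dx)=\pi^{-1}\mathrm{Im}\,G(-x+i\pi)\,dx$. Under C0–C3, the discrepancy*
$$T(g,g',a,b)=\sup_{|y|\le1}\big|H_{G_y}(g)-H^P_{G_{y,a,b}}(g')\big|$$
*vanishes at $(g_0,g_0',a_0,b_0)$. Moreover, for $|\log(g/g_0)|\le c$ and $(g',a,b)\in\mathcal B$,*
$$\Delta\Big|\log\frac g{g_0}\Big|+\Big|\log\frac{g/g'}{g_0/g_0'}\Big|+|b-b_0|+\Big|a-a_0\frac{g'}{g_0'}\Big|\le C\,T(g,g',a,b). \tag{2.4}$$

**Remark 2.2.** *In units of $Z$, the false tail of Remark 2.1 decays like $e^{-|\theta z|}$ in the target and like $e^{-|\theta_Pz|}$ in the source. If $\theta_P=\theta$, one false distribution of $Z$ explains both samples. If $\theta_P\ne\theta$, none does. This is the origin of the factor $\Delta$ in (2.4).*

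### 2.3 Transfer learning estimator from historical data

Let $(\tilde\alpha,\tilde\gamma,\tilde\theta)$ be the maximum likelihood estimator from the first $\lfloor n/2\rfloor$ complete observations. Put
$$\tilde U_i=\tilde\alpha+\tilde\theta^TZ_i,\qquad \mathbf e=\tilde\gamma/|\tilde\gamma|^2,\qquad\epsilon=\ell^3/\sqrt n .$$
Lemma A.2 constructs from the historical sample a continuous estimator $\hat m$, an estimator $\hat D$, and a known bound $\xi(x)$ on $|\hat m(x)-m(x)|$. Let $\hat H_G$ be $H_G$ with $\hat m$ in place of $m$, and put
$$S_G(g)=\int\xi(x\mathbf e/g)\,|\lambda_G|(dx).$$

For integers $1\le t,k\le\ell$, let $x_j=-t-j/k$. Partial fractions in $e^{-u}$ show that
$$G^{t,k}(u):=\prod_{j=1}^k\sigma(x_j+u)=\sum_{j=1}^k\sigma(x_j+u)\prod_{i\ne j}\frac1{1-e^{x_j-x_i}}, \tag{2.5}$$
so $G^{t,k}$ is a test function. For $G=G^{t,k}$, let $\bar G$ be the average of $G(\tilde U_i)$ over the remaining complete observations. An upper confidence bound for $\mu_G$ is
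$$\bar\mu_G=\min\Big\{(\bar G^{1/2}+2\ell\epsilon)^2,\ 2M\exp(-kt+kL+k^2|\tilde\theta|^2/2)\Big\}. \tag{2.6}$$

We take the largest scale that no test function rejects:
$$\hat g_1=\max\big\{g\in[1-\epsilon,1+\epsilon]:\ \hat H_G(g)-S_G(g)\le\bar\mu_G\text{ for all }G=G^{t,k}\big\}. \tag{2.7}$$
An estimate $\hat g_j$ of the scale is turned into the estimate $\hat\gamma_j=\hat g_j\hat D/(\mathbf e^T\hat D)$ of $\gamma$. On the exceptional events where an estimator is undefined, it is given an arbitrary value.

### 2.4 Extension to the case of a source model

Apply Lemma A.2 to the source sample as well, and put $\mathbf e_P=\hat D_P/|\hat D_P|$. Define $\hat T$ as $T$, using the estimated regressions and restricting the integrals to $|x|\le\ell$. The *matching estimator* is
$$(\hat g_2,\hat g',\hat a,\hat b)\in\arg\min\big\{\hat T(g,g',a,b):\ |g-1|\le\epsilon,\ (g',a,b)\in\mathcal B\big\}. \tag{2.8}$$

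A third estimate passes through the source. Run the method of Section 2.3 on the source sample, with the pilots
$$\tilde\beta=\hat g'\mathbf e_P,\qquad \tilde\theta_P=\hat b\tilde\theta,\qquad \tilde U_i^P=\hat a+\hat b\tilde U_i,$$
and with a sufficiently large fixed power of $\ell$ in the definition of $\epsilon$. Call the result $\hat\beta$, and put $\hat g_3=(\hat g_2/\hat g')\,\hat\beta^T\mathbf e_P$.

Define
$$\rho=\frac{|\gamma|^2}{|\gamma|^2+|\theta|^2},\qquad\rho_P=\frac{|\beta|^2}{|\beta|^2+\theta_P^2},\qquad n_\rho=\max\{n^{1-\rho}N^\rho,\ N^{2\rho/(1+\rho)}\},$$
and let $\tilde\rho,\tilde\rho_P$ be the values computed from the pilots. The final estimator $\hat\gamma$ is $\hat\gamma_1$, $\hat\gamma_2$ or $\hat\gamma_3$, according as $n_{\tilde\rho}$, $N(\hat b-1)^2$ or $n_{\tilde\rho_P}$ is the largest.

## 3 Asymptotic properties and key conditions

Let $n_*$ be a function of $(n,N)$ and of the regression parameters. We call $n_*$ *the effective sample size up to the factor $K_N$* if the following two statements hold.

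**(U)** Some estimator satisfies $\sup\Pr(|\hat\gamma-\gamma|>K_Nn_*^{-1/2})\to0$, where the supremum is over the model.

**(L)** Take any parameter value allowed by the model with $|\gamma|\le L/2$, and with $|\beta|,|\alpha_P|\le L/2$ if there is a source. For large $n$, the model contains two distributions, the first having this parameter value, such that:

- their values of $n_*$ agree up to a factor $1+o(1)$;
- their values of $\gamma$ differ by at least $2K_N^{-1}n_*^{-1/2}$;
- the two laws of the full data are within $1/2$ in total variation.

Under (L), every estimator errs by at least $K_N^{-1}n_*^{-1/2}$ with probability at least $1/4$ under one of the two distributions.

**Theorem 3.1 (correlation-ratio law).** *Under C0–C2, the effective sample size of the complete and historical data is $n_\rho$, up to the factor $K_N=\exp(C\sqrt{\log N})$. It is attained by $\hat\gamma_1$. If the second entry of the minimum in (2.6) is dropped, (U) holds with $n_*=\min\{n_\rho,n^2\}$.*

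**Remark 3.1.** *(i) For standard normal covariates, $\rho$ is the fraction of the variance of the linear predictor explained by $X$, that is, Pearson's squared correlation ratio. It is not the matrix of moment ratios used by Lin and Li. For $N\le n^{1+1/\rho}$ we have $n_\rho=n^{1-\rho}N^\rho\le n^2$. In this range the estimator needs no knowledge of the tail of $Z$.*

*(ii) The lower bound is unchanged by adding any amount of data from a source that is not linked to the target, since that source can be held fixed under both hypotheses. When $N/n$ grows polynomially, such a source cannot give the global rate. Some link, such as C3, is necessary.*

*(iii) Independence cannot simply be dropped. Replacing a normal $Z$ by $Z+AX$, and $\gamma$ by $\gamma-A^T\theta$, preserves the historical law. This change cannot be reliably detected when $|A|\le cn^{-1/2}$.*

The main result shows what a source adds.

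**Theorem 3.2 (dissimilarity paradox).** *Under C0–C3, the effective sample size of the complete, historical and source data is*
$$n_*=\max\{n_\rho,\ n_{\rho_P},\ \Delta^2N\},$$
*up to the factor $\exp(C\sqrt{\log N})$. It is attained by $\hat\gamma$. Moreover, with probability tending to one uniformly over the model, the matching estimator satisfies*
$$\Delta\,|\hat\gamma_2-\gamma|\le(\log N)^CN^{-1/2}.$$

**Remark 3.2.** *(i) Every fixed $\Delta>0$ gives the global rate up to logarithms. A source identical to the target gives only $n_\rho$. This is so even if the statistician is told that $P=Q$, because the source then merely doubles the historical sample. For example, let $N=n^2$ and $\rho=\rho_P=1/2$. The optimal errors, up to $n^{o(1)}$, are:*

| Data | Optimal error |
|---|---|
| Complete sample | $n^{-1/2}$ |
| Complete and historical samples | $n^{-3/4}$ |
| Both, and an identical source | $n^{-3/4}$ |
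| Both, and a source with fixed $\Delta>0$ | $n^{-1}$ |

*(ii) As in Stein's paradox, the experiments are independent and their coefficients need not be close. Here, however, the loss concerns the target alone, and the gain is in the rate.*

*(iii) The link function matters. With a probit link and a normal $Z$, multiplying $\alpha$, $\gamma$ and $(1+|\theta|^2)^{1/2}$ by a common factor changes neither the historical law nor the source law. The rate then stays $n^{-1/2}$.*

## 4 Extension to bounded covariates

The estimator (2.7) uses extreme values of $X$. To see what remains without them, we replace C2 by the following condition.

- *C4. $X$ and $Z$ lie in known convex bodies $\mathcal X$ and $\mathcal Z$, both symmetric about the origin. The density of $X$ is at least $M^{-1}$ on $\mathcal X$. The constant $M$ is sufficiently large in terms of these bodies and $L$.*

Put $A=\max_{\mathcal X}\gamma^Tx$ and $B=\max_{\mathcal Z}\theta^Tz$, and consider the two real segments
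$$I_0=\{e^{-u}:|u-\alpha|\le B\},\qquad I_1=\{-e^x:|x|\le A\}.$$
Let $\Omega$ be the continuous function on the Riemann sphere that equals $0$ on $I_0$, equals $1$ on $I_1$, and is harmonic elsewhere. Define
$$\omega=\max\{\Omega(0),\Omega(\infty)\}\in(0,1).$$

**Theorem 4.1.** *Under C0, C1 and C4, the effective sample size of the complete and historical data is $n^{1-\omega}N^\omega$, up to the factor $(\log N)^C$.*

**Remark 4.1.** *If $\alpha=0$ and $A=B$, the map $z\mapsto-z$ exchanges the two segments. Then $\omega=1/2$, and the effective sample size is $\sqrt{nN}$. The estimator is again (2.7), with a single test function constructed in the proof.*

## 5 Conclusions and future works

In logistic regression with an independent emerging variable, a dissimilar source can deliver the global rate, and its dissimilarity is what makes this possible. Without a source, historical data enter with an exponent strictly between zero and one.

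These results concern exponents. The factors $K_N$ may be large at practical sample sizes, and we have made no numerical study. The results also rely on an exactly logistic link. It remains to find sharp constants, to treat a source when $Z$ is a vector or the covariates are bounded, and to measure the cost of a small violation of C3.

## 6 Appendix

### 6.1 The preliminary estimators

"With high probability" means with probability tending to one uniformly over the model. Both lemmas assume C0, C1, and either C2 or C4.

**Lemma A.1.** *With high probability, $(\tilde\alpha,\tilde\gamma,\tilde\theta)$ is within $\ell/\sqrt n$ of the true value and $\max_i|Z_i|\le\ell$. Consequently $|g_0-1|\le\epsilon$ and $\max_i|\tilde U_i-U_i|\le\epsilon$.*

*Proof.* The vector $(1,X,Z)$ has uniformly bounded moments of every order, and its second moment matrix is bounded below. Truncating this vector at a large constant shows that the Fisher information is bounded below.

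The averaged score is $O_P(n^{-1/2})$ by Chebyshev's inequality. Since $|\sigma''|\le1$, the averaged Hessian is within $o_P(1)$ of minus the information throughout the ball of radius $\ell/\sqrt n$ about the true value. So, with high probability, the concave log-likelihood is smaller on the boundary of this ball than at its centre. The bound on $Z_i$ follows from sub-Gaussian tails. $\square$

**Lemma A.2.** *There are a constant $C_0$, depending only on the dimension of $X$, and estimators $\hat m$ and $\hat D$ based on the historical sample, with the following properties. The function $\hat m$ is continuous. With high probability, $|\hat D-D|\le\ell^{C_0}N^{-1/2}$ and $|\hat m(x)-m(x)|\le\xi(x)$ simultaneously over the following ranges:*

- *under C2, for $|x|\le\ell^2$, with $\xi(x)=\ell^{C_0}N^{-1/2}e^{(|x|+1)^2/4}$;*
- *under C4, for $x\in(1-1/\ell)\mathcal X$, with $\xi(x)=\ell^{C_0}N^{-1/2}$.*

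*Proof.* We use Theorem 11.3 of Györfi et al. (2002). For responses in $[0,1]$, it concerns the truncated least squares estimator over a linear space of dimension $K$. It bounds the expected squared $L^2(P_X)$ error by $CK(1+\log N)/N$ plus eight times the squared approximation error.

Let $d$ be the dimension of $X$. Cover the stated range by $O(\ell^{4d})$ open cubes of side $\ell^{-2}$, each meeting the range. Under C4 these cubes lie in $\mathcal X$. Fix one cube $\mathcal Q$, and let $f_{\mathcal Q}$ be the smaller of $1$ and the infimum of the density on $\mathcal Q$.

The function $z\mapsto E\sigma(z+U)$ is analytic and bounded by one on $|\mathrm{Im}\,z|\le\pi/2$. So on $\mathcal Q$, the Taylor polynomial of $m$ of degree $\lceil\ell\rceil$ approximates $m$ and its gradient within $1/N$.

Apply the cited theorem to the responses $Y1_{\mathcal Q}(X)$ and the polynomials of this degree multiplied by $1_{\mathcal Q}$. Project the result onto these polynomials in $L^2(\mathcal Q,dx)$, and call the projection $\hat m_{\mathcal Q}$. Its expected squared $L^2(\mathcal Q,dx)$ distance from the Taylor polynomial is at most $\ell^C/(Nf_{\mathcal Q})$.

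Expansion in Legendre polynomials bounds the suprema of such a polynomial and of its gradient by $\ell^C$ times its $L^2$ norm. Therefore
$$E\sup_{\mathcal Q}\big(|\hat m_{\mathcal Q}-m|^2+|\nabla\hat m_{\mathcal Q}-\nabla m|^2\big)\le\ell^C/(Nf_{\mathcal Q}).$$
For large $n$, the powers of $\ell$ depend only on $d$. Apply Markov's inequality and a union bound over the cubes. Glue the $\hat m_{\mathcal Q}$ by a continuous partition of unity, and take $\hat D=\nabla\hat m_{\mathcal Q}(0)$ for a cube containing the origin. $\square$

All upper bounds below are proved on these events. Since $\gamma=g_0D/(\mathbf e^TD)$ and $\mathbf e^TD\ge c$, every bounded estimate $\hat g_j$ satisfies
$$|\hat\gamma_j-\gamma|\le C|\hat g_j-g_0|+\ell^CN^{-1/2}. \tag{6.1}$$

### 6.2 Proofs of Lemmas and Theorems

#### Proof of Lemma 2.1

By (2.3),
$$m(x\mathbf e/g)=E\sigma(rx+U)=E\sigma\{x+(U+R_r)/r\}.$$
Integrating against $\lambda_G$ gives the identity.

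Since $2\delta\le\sin\pi r\le\pi\delta$ and $-1\le\cos\pi r\le0$,
$$\frac\delta\pi e^{-|y|}\le q_r(y)\le\frac\delta{\cosh y-1}\le\frac{2\delta}{y^2}. \tag{6.2}$$
Thus $\Pr(|R_r|>h)\le4\delta/h$ and $ER_r^21\{|R_r|\le h\}\le4\delta h$. On $|R_r|\le h$, use Taylor's formula; the linear term has mean zero by symmetry. On $|R_r|>h$, use $G\ge0$ and the lower bound in (6.2). $\square$

#### Proof of Lemma 2.2

*Step 1: a Fourier formula.* Let $W$ be standard logistic and independent of $U$. Its characteristic function is $\varphi_0(w)=\pi w/\sinh\pi w$. Let $\varphi$ be the characteristic function of $U$, and write $\mathcal FG(w)=\int e^{-iwu}G(u)du$.

For a Gaussian function $G$, define the Schwartz function $\Psi$ by $\mathcal F\Psi=\mathcal FG/\varphi_0$. Then $\mathcal F\Psi'=i\pi^{-1}\sinh(\pi w)\mathcal FG$, which means that $\Psi'(z)=\pi^{-1}\mathrm{Im}\,G(z+i\pi)$. Also $E\sigma(rx+U)=\Pr\{-x\le(U+W)/r\}$. Hence, for every $r>0$,
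$$\int E\sigma(rx+U)\,\Psi'(-x)\,dx=E\Psi\Big(\frac{U+W}r\Big)=\frac1{2\pi}\int\mathcal FG(w)\,\varphi(w/r)\frac{\varphi_0(w/r)}{\varphi_0(w)}\,dw. \tag{6.3}$$
Taking $r=1$ and $U$ constant proves the formula for $\lambda_G$. At the true parameter, both terms in $T$ equal $EG_y(U)$, so $T=0$.

*Step 2: coordinates.* Define $v,v_1,v_2$ by
$$e^v=g/g_0,\qquad e^{v+v_1}=g'/(bg_0'),\qquad e^{v_2}=1/b,$$
and define the bounded vector $p$ by
$$p_1=v_1+\log b_0,\qquad p_2=(a_0g'/g_0'-a)/b,\qquad p_3=v_2-v_1,\qquad p_4=vv_1.$$
Then
$$v\log b_0=vp_1-p_4,\qquad p_3=\log\frac{g/g'}{g_0/g_0'},\qquad p_1+p_3=\log\frac{b_0}b .$$
Since $|\log b_0|\ge c\Delta$, it suffices to prove that $T\ge c|p|$ when $|v|\le c$.

Put $f(x)=\log\varphi_0(e^xw)$, and let primes on $f$ denote derivatives in $x$. Then
$$f(v+v_1)-f(v_2)-f(v)+f(0)=-p_3A_1+p_4A_2,$$
where
$$A_1=\int_0^1f'(v_1+xp_3)\,dx,\qquad A_2=\int_0^1\!\!\int_0^1f''(xv+x'v_1)\,dx\,dx'.$$
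Both are $O(1+|w|)$ for real $w$. Apply (6.3) to the two models, and rescale the frequency by $b$ in the source. This gives
$$H_{G_y}(g)-H^P_{G_{y,a,b}}(g')=\frac1{2\pi}\int\mathcal FG_y(w)\frac{\varphi_0(e^vw)}{\varphi_0(w)}\,\Theta(w)\,dw,$$
where
$$\Theta(w)=\varphi(e^vw)-\varphi(e^{v+p_1}w)\exp(ip_2w-p_3A_1+p_4A_2).$$
Since $\varphi$ and $\varphi'$ are bounded on the real line, $|\Theta(w)|\le C|p|e^{C|w|}$. The Gaussian factor therefore justifies dominated convergence below, both before and after division by $|p|$.

We also use the following uniqueness fact. Suppose that $F$ is continuous, grows at most exponentially, and satisfies $\int\mathcal FG_y(w)F(w)dw=0$ for $|y|\le1$. The integral is analytic in $y$, so it vanishes for all $y$. Fourier uniqueness then gives $F=0$.

*Step 3: identification.* Suppose the claim fails. Then there is a sequence of models and candidates with $v\to0$, $p\ne0$ and $T/|p|\to0$. Pass to a subsequence along which the law of $U$, the numbers $v_1,v_2$, and the vectors $p$ and $p/|p|$ converge. We keep the same symbols for the limits.

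By C1 and C2, the functions $\varphi$ converge locally uniformly on $\mathbb C$. The limit is entire and positive on the imaginary axis, and the limiting law has positive variance. Since $T\to0$, the uniqueness fact gives
$$\varphi(w)=e^{ip_2w}\varphi(e^{p_1}w)\,\varphi_0(e^{v_1}w)/\varphi_0(e^{v_2}w).$$
This identity continues meromorphically, so the last ratio has neither zeros nor poles on the imaginary axis. The first poles of its numerator and denominator on the positive imaginary axis are $ie^{-v_1}$ and $ie^{-v_2}$. Hence $v_1=v_2$.

Comparing variances now gives $p_1=0$, and then $p_2=0$. Also $p_4=0$, because $v\to0$. Thus $p\to0$ along the sequence.

*Step 4: first order.* Let the unit vector $\bar p$ be the limit of $p/|p|$. Divide by $|p|$ and use the uniqueness fact again:
$$\bar p_1w\varphi'(w)+\varphi(w)\{i\bar p_2w-\bar p_3A_1+\bar p_4A_2\}=0.$$
In the limit, $A_1=f'(v_1)$. Also $A_2=\{f'(v_1)-f'(0)\}/v_1$ if $v_1\ne0$, and $A_2=f''(0)$ if $v_1=0$. It follows that $\bar p_3A_1-\bar p_4A_2$, as a meromorphic function of $w$, has no pole on the imaginary axis.

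Now $f'(x)=1-\pi e^xw\coth(\pi e^xw)$ has simple poles at the nonzero integer multiples of $ie^{-x}$. If $v_1\ne0$, the first poles of $f'(v_1)$ and $f'(0)$ differ, so every nontrivial combination of them has a pole. If $v_1=0$, then $f''(0)$ has a double pole at $i$, while $f'(0)$ has a simple one. In both cases $\bar p_3=\bar p_4=0$.

What remains is $\bar p_1\varphi'/\varphi=-i\bar p_2$ near the origin. Differentiating at $0$ gives $\bar p_1\mathrm{Var}(U)=0$. So $\bar p_1=\bar p_2=0$, which contradicts $|\bar p|=1$. $\square$

#### Proof of Theorem 3.1

Write $s=|\gamma|$ and $\tau=|\theta|$. If $N^\rho\le n^{1+\rho}$, then $n_\rho=n^{1-\rho}N^\rho\le n^2$. Otherwise $n_\rho=N^{2\rho/(1+\rho)}>n^2$. In both cases, direct substitution shows that some $t_*\in[0,C\sqrt\ell]$ satisfies
$$Ne^{-t_*^2/(2s^2)}=n_\rho,\qquad e^{t_*^2/(2\tau^2)}=\min\{n_\rho/n,\ n_\rho^{1/2}\}. \tag{6.4}$$

*Upper bound, Step 1: the test functions.* The function $G=G^{t,k}$ is increasing and satisfies
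$$0<G(u)\le\min\{1,e^{k(u-t)}\},\qquad|(\log G)'|\le k,\qquad|G''|\le2k^2G.$$
Since $|1-e^y|\ge|y|/2$ for $|y|\le1$, formula (2.5) bounds the total variation of $\lambda_G$ by
$$\sum_{j=1}^k\frac{(2k)^{k-1}}{(j-1)!(k-j)!}\le(4e)^k.$$

*Step 2: the true scale is accepted.* Let $\bar G^\circ$ be $\bar G$ computed with the true $U_i$. By Chebyshev's inequality and a union bound, with high probability $|\bar G^\circ-\mu_G|\le\ell^2(\mu_G/n)^{1/2}$ for all the at most $\ell^2$ test functions. Moreover $|\log(\bar G/\bar G^\circ)|\le\ell\epsilon$. Hence
$$|\bar G^{1/2}-\mu_G^{1/2}|\le2\ell\epsilon .$$
By C2, we also have $\mu_G\le M\exp(-kt+kL+k^2\tau^2/2)$. As $k^2\epsilon\to0$, both entries of (2.6) are at least $\mu_G$.

So $g_0$ belongs to the set in (2.7), and $\hat g_1\ge g_0$. Put $r=g_0/\hat g_1$ and $\delta=1-r\le3\epsilon$. We may assume $\delta>0$. Lemma 2.1 and the definition of $\hat g_1$ give
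$$EG\{(U+R_r)/r\}-EG(U)\le2S_G(\hat g_1)+\bar\mu_G-\mu_G. \tag{6.5}$$

*Step 3: a wrong scale is rejected.* Take $t=\lceil t_*\rceil+t_0$, where $t_0$ is a large integer constant, and take $k=\lceil t/\tau^2\rceil$. Since $\delta k^2\le1$, condition C2 gives
$$EG(U/r)\le e^{-kt}Ee^{kU/r}\le e^{-t^2/(2\tau^2)+Ct}.$$
The same bound holds for $\mu_G$ and for the second entry of (2.6).

Apply Lemma 2.1 with $h=1/k$. The two negative terms are at most $CkG(u/r)$ in absolute value. We have $G(z)\ge1/e$ for $z\ge t+1+\log k$, and $\Pr(U\ge-C)\ge1/2$. So the positive term has expectation at least $ce^{-t}/k$.

Finally, $G(u/r)\ge G(u)$ for $u\ge0$. For $u<0$,
$$G(u/r)-G(u)\ge-2\delta k|u|G(u)\ge-2\delta e^{-kt}.$$
Thus, for $t_0$ large enough, the left side of (6.5) is at least
$$\delta\big\{ce^{-t}/k-Cke^{-t^2/(2\tau^2)+Ct}-2e^{-kt}\big\}\ge\delta e^{-Ct}.$$

*Step 4: conclusion.* The points $x_j\mathbf e/\hat g_1$ have norm at most $t/s+C$. Hence $S_G(\hat g_1)\le\ell^CN^{-1/2}e^{t^2/(4s^2)+Ct}$, and (6.5) yields
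$$\delta\le e^{C\sqrt\ell}\Big[N^{-1/2}e^{t_*^2/(4s^2)}+\min\big\{n^{-1/2}e^{-t_*^2/(4\tau^2)}+n^{-1},\ e^{-t_*^2/(2\tau^2)}\big\}\Big].$$
By (6.4), the first term in the brackets is $n_\rho^{-1/2}$. If $n_\rho\le n^2$, the first entry of the minimum is at most $2n_\rho^{-1/2}$. Otherwise the second entry equals $n_\rho^{-1/2}$, and the first is at most $2/n$. Together with (6.1), this proves both upper bounds.

This argument uses only the accuracy of the pilots, not their independence from the other data. It remains valid with any larger fixed power of $\ell$ in $\epsilon$.

*Lower bound, Step 1: an exact imitation.* Under the first hypothesis, $X$ and $Z$ are standard normal. Let $\nu$ be the density of $U$. For a small $\delta>0$ and $r=1-\delta$, let $\nu^*(u)=r(\nu*q_r)(ru)$ be the density of $(U+R_r)/r$. Put $\zeta=\nu^*-\nu$.

The functions $\nu$, $u\nu'$ and $\nu''$ are bounded and integrable. In either the $L^1$ or the supremum norm, symmetry of $q_r$ and (6.2) give $\|\nu*q_r-\nu\|\le\|\nu''\|ER_r^2/2\le C\delta$. Differentiation in $r$ gives $\|r\nu(r\,\cdot)-\nu\|\le C\delta$. Hence
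$$\int\zeta=0,\qquad\|\zeta\|_1+\|\zeta\|_\infty\le C\delta. \tag{6.6}$$

Let $\eta$ be a function with $\int\eta=0$ and $|\eta|\le\nu/2$. Under the second hypothesis, replace $\gamma$ by $\gamma/r$ and multiply the density of $Z$ by $1+\eta(U)/\nu(U)$. Then $U$ has density $\nu+\eta$, and C0–C2 still hold. Define
$$\mathcal E(S,b)=\int\sigma(S+bu)(\nu+\eta)(u)\,du-\int\sigma(rS+bu)\nu(u)\,du.$$
The two historical regressions differ by $\mathcal E(\gamma^TX/r,1)$. By (2.3),
$$\mathcal E(S,1)=\int\sigma(S+u)(\eta-\zeta)(u)\,du. \tag{6.7}$$

Under the first hypothesis, $m(1-m)\ge ce^{-|S|}$ with $S=\gamma^TX/r$. Bound Kullback–Leibler divergences by chi-square divergences for $Z$ and for the historical responses, and use $\sigma'\le1/4$ for the complete responses. The divergence between the laws of the full data then satisfies
$$\mathrm{KL}\le n\Big(\int\frac{\eta^2}\nu+C\delta^2\Big)+CN\,E\big[e^{|S|}\mathcal E(S,1)^2\big]. \tag{6.8}$$

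*Step 2: moving the tails of $\zeta$ inward.* Let $t=t_*+1$ and $k=\lceil L^2t\rceil$, and assume $\delta t\le1$. For a polynomial $F$ of degree less than $k$, expansion in Legendre polynomials gives $\sup_{[0,1]}|F|\le C^k\int_{1/e}^1|F|$. Therefore
$$\Big|\int_t^\infty F(e^{t-u})\zeta(u)\,du\Big|\le\delta C^k\int_t^{t+1}|F(e^{t-u})|\,du.$$
By the Hahn–Banach theorem, there is a function $\eta_+$ supported on $[t,t+1]$, with $|\eta_+|\le\delta C^k$, that has the same integral as $\zeta1_{u>t}$ against every such $F(e^{t-u})$. Construct $\eta_-$ on $[-t-1,-t]$ in the same way, using $e^{t+u}$. Put
$$\eta=\zeta1_{[-t,t]}+\eta_++\eta_- .$$
Then $\int\eta=0$ and $|\eta|\le\delta e^{Ct}$. Since $\nu\ge e^{-t^2/(2\tau^2)-Ct}$ on the support of $\eta$,
$$\sup\frac{|\eta|}\nu\le\delta e^{t^2/(2\tau^2)+Ct},\qquad\int\frac{\eta^2}\nu\le\delta^2e^{t^2/(2\tau^2)+Ct}. \tag{6.9}$$

For $x\ge0$ we have $|(1+x)^{-1}-\sum_{i<j}(-x)^i|\le x^j$. So on $u\ge t$, the function $\sigma(S+u)$ is within $e^{j(|S|-t)}$ of a polynomial in $e^{t-u}$ of degree less than $j$. The same holds on $u\le-t$, with $e^{t+u}$. By (6.7),
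$$|\mathcal E(S,1)|\le\delta e^{Ct}e^{j(|S|-t)}\qquad(1\le j\le k).$$
Let $S$ be normal with bounded mean and standard deviation $s'/r$, where $L^{-1}\le s'\le L$. Taking $j=\lceil t/(2s'^2)\rceil$ gives
$$E\big[e^{|S|}\mathcal E(S,1)^2\big]\le\delta^2e^{Ct-2jt}Ee^{(2j+1)|S|}\le\delta^2e^{-t^2/(2s'^2)+Ct}. \tag{6.10}$$

*Step 3: conclusion.* Equations (6.4) and (6.8)–(6.10) give
$$\sup|\eta|/\nu\le e^{C\sqrt\ell}\delta n_\rho^{1/2},\qquad\mathrm{KL}\le e^{C\sqrt\ell}\delta^2n_\rho.$$
Take $\delta=e^{-C'\sqrt\ell}n_\rho^{-1/2}$ with $C'$ large. Both bounds tend to zero. The two values of $\gamma$ differ by at least $\delta/L$, and the two values of $\log n_\rho$ differ by $O(\delta\ell)$. Pinsker's inequality gives (L). $\square$

#### Proof of Theorem 3.2

*Upper bound.* Lemma A.2 for the source gives $g_0'\in[1/(2L),L]$ and $|\beta-g_0'\mathbf e_P|\le\ell^CN^{-1/2}$.

The densities of all the measures $\lambda_G$ in $T$ are bounded by $Ce^{-2L^2x^2}$. The regressions are evaluated at points of norm at most $2L|x|$, where the error bound is at most $\ell^CN^{-1/2}e^{L^2x^2+L|x|}$. Truncation at $|x|=\ell$ costs at most $Ce^{-\ell^2}$. Hence $|\hat T-T|\le\ell^CN^{-1/2}$ throughout the domain of (2.8).

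The true parameter lies in this domain and has $T=0$. So $T\le\ell^CN^{-1/2}$ at the minimizer, and Lemma 2.2 gives
$$\Delta|\hat g_2-g_0|+\Big|\frac{\hat g_2}{\hat g'}-\frac{g_0}{g_0'}\Big|+|\hat b-b_0|+\Big|\hat a-a_0\frac{\hat g'}{g_0'}\Big|\le\ell^CN^{-1/2}. \tag{6.11}$$
With (6.1), this proves the assertion on $\hat\gamma_2$.

Since $|\hat g_2-g_0|\le2\epsilon$, inequality (6.11) also shows that $\hat g'$, $\hat a$ and $\hat b$ have errors at most $\ell^Cn^{-1/2}$, whatever the value of $\Delta$. The same then holds for $\tilde\beta$ and $\tilde\theta_P$. It also holds for $\tilde U_i^P$ as an estimate of $a_0+b_0U_i$, and these variables are independent copies of $U^P$.

The upper bound proof of Theorem 3.1 therefore applies to the source and gives $|\hat\beta-\beta|\le e^{C\sqrt\ell}n_{\rho_P}^{-1/2}$. By the second term of (6.11) and by (6.1), $\hat\gamma_3$ has an error of the same order. Theorem 3.1 itself covers $\hat\gamma_1$.

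The function $\rho\mapsto\log n_\rho$ is nondecreasing and has Lipschitz constant at most $2\ell$. So $n_{\tilde\rho}\asymp n_\rho$ and $n_{\tilde\rho_P}\asymp n_{\rho_P}$. Also
$$\sqrt N\,|\hat b-1|=\sqrt N\Delta/|\theta|+O(\ell^C),$$
and the error term is negligible compared with $n_\rho^{1/2}\ge\sqrt n$. The selection rule thus picks an estimator whose effective sample size is at least $cn_*$. This proves (U).

*Lower bound.* Let $X^P$ be standard normal. Put $s_*=\max\{|\gamma|,|\beta|\}$ and $\rho_*=s_*^2/(s_*^2+\theta^2)$. Use the two hypotheses from the proof of Theorem 3.1, with $(s_*,\rho_*)$ in place of $(s,\rho)$ in (6.4).

Under the second hypothesis, give $Z^P$ the modified law of $Z$. Keep $\theta_P$, replace $\beta$ by $\beta/r$, and replace $\alpha_P$ by $a_0/r+b_0\alpha$. Condition C3 holds, and $\Delta$ is unchanged. The two source regressions differ by $\mathcal E(S,b_0)$, where $S=(\beta^TX^P+a_0)/r$. Now
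$$\partial_b\mathcal E(S,b)=\int u\sigma'(S+bu)\eta(u)\,du+\int u\{\sigma'(S+bu)-\sigma'(rS+bu)\}\nu(u)\,du,$$
and this is at most $\delta e^{Ct}(1+|S|)$ in absolute value. Since $|b_0-1|\le L\Delta$,
$$|\mathcal E(S,b_0)|\le|\mathcal E(S,1)|+\Delta\delta e^{Ct}(1+|S|).$$
The source sample adds at most $CN\,E[e^{|S|}\mathcal E(S,b_0)^2]$ to (6.8). Applying (6.10) with $s'=|\gamma|$ and with $s'=|\beta|$, we obtain
$$\mathrm{KL}\le e^{C\sqrt\ell}\delta^2\,(n_{\rho_*}+\Delta^2N).$$

If $\Delta\le1/\ell$, then $\rho_*\le\max\{\rho,\rho_P\}+C/\ell$, so $n_{\rho_*}\le Cn_*$. If $\Delta>1/\ell$, then $n_{\rho_*}\le N\le\ell^2n_*$. In both cases $\delta=e^{-C'\sqrt\ell}n_*^{-1/2}$, with $C'$ large, makes $\mathrm{KL}$ and $\sup|\eta|/\nu$ tend to zero. This proves (L). $\square$

#### Proof of Theorem 4.1

We use standard facts on doubly connected domains (Nehari, 1952). There is a conformal map $\Phi$ from the complement of $I_0\cup I_1$ onto an annulus $1<|\Phi|<\Lambda$, with
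$$|\Phi|=\Lambda^\Omega,\qquad\Phi(\bar z)=\overline{\Phi(z)}.$$
It extends continuously to each side of each segment. Its logarithmic derivative is a constant divided by the square root of the quartic whose roots are the four endpoints.

The following consequences hold with uniform constants when $(A,B,\alpha)$ ranges over a compact subset of $(0,\infty)^2\times\mathbb R$.

(a) $\Omega$ is Hölder continuous of order $1/2$ in the spherical metric.

(b) On each of the two arcs of $\mathbb R\cup\{\infty\}$ joining the segments, $\Phi$ is real and $\Omega$ is monotone. In particular, $\Omega\le\omega$ on $[0,\infty]$.

(c) $\Omega(0)$ and $\Omega(\infty)$ are ratios of elliptic integrals. So $\omega$ is Lipschitz in $(A,B,\alpha)$, and $c\le\omega\le1-c$. Also $1+c\le\Lambda\le C$.

(d) The two sides of a segment have conjugate images. Hence $\Phi^j+\Phi^{-j}$ extends analytically across $I_0$, and $(\Lambda/\Phi)^j+(\Phi/\Lambda)^j$ extends analytically across $I_1$.

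We also use Cauchy's formula in the following form. Let $F$ be bounded and analytic on the sphere minus a real segment $I$, continuous up to each side of $I$, and such that $F(\bar z)=\overline{F(z)}$. Then
$$F(z)=F(\infty)+\frac1\pi\int_I\frac{\mathrm{Im}\,F(y+i0)}{y-z}\,dy. \tag{6.12}$$
In both parts of the proof, $k$ is the smallest even integer with $\Lambda^k\ge(N/n)^{1/2}$ and $k\ge k_0$, where $k_0$ is a large constant. Thus $k\le C\ell$ and $\Lambda^k\asymp(N/n)^{1/2}$.

*Upper bound.* Let $x^*$ maximize $\tilde\gamma^Tx$ on $\mathcal X$, and now take $\mathbf e=x^*/(\tilde\gamma^Tx^*)$. Again $|g_0-1|\le\epsilon$. Construct $\Phi$ from $\tilde\alpha$ and
$$\tilde A=(1-2/\ell)\tilde\gamma^Tx^*,\qquad\tilde B=\max_{\mathcal Z}\tilde\theta^Tz+1/\ell.$$
By (c), the resulting exponent is $\omega+O(1/\ell)$. The interval $I=[\tilde\alpha-\tilde B,\tilde\alpha+\tilde B]$ contains the support of $U$ and all the $\tilde U_i$. Define
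$$G(u)=1+\tfrac12(\Phi^k+\Phi^{-k})(e^{-u}).$$

On $I$ we have $0\le G\le2$. Elsewhere on the real line, $G(u)\ge\Lambda^{k\Omega(e^{-u})}/2$ by (b), because $k$ is even. By (d) and (6.12) with $y=-e^x$, the function $G$ is a test function. Its measure $\lambda_G$ is supported on $[-\tilde A,\tilde A]$ and has total variation at most $C\Lambda^k$. By (a), $G$ is bounded on the complex $6k^{-2}$-neighbourhood of $I$. Cauchy's estimates then give $|G'|\le Ck^2$ and $|G''|\le Ck^4$ within distance $3k^{-2}$ of $I$.

Use (2.7) with this single $G$ and with $\bar\mu_G=\bar G+\ell^3\epsilon$. Given the first half of the complete sample, $G$ is fixed. So with high probability $|\bar G-\mu_G|\le Ck^2\epsilon\le\ell^3\epsilon$. All the points $x\mathbf e/g$ lie in $(1-1/\ell)\mathcal X$, and hence $S_G(g)\le\ell^Cn^{-1/2}$. As before, $g_0$ is accepted and (6.5) holds. Its right side is at most $\ell^Cn^{-1/2}$.

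Apply Lemma 2.1 with $h=k^{-2}$. For $u\in I$, the two negative terms and $|G(u/r)-G(u)|/\delta$ are at most $Ck^2$. By (a), $G(z)\ge c\Lambda^{k\omega}$ on at least one of the half-lines $z\ge2\log k$ and $z\le-2\log k$. So, for $k_0$ large, the left side of (6.5) is at least
$$\delta(c\Lambda^{k\omega}k^{-2}-Ck^2)\ge c\,\delta\Lambda^{k\omega}k^{-2}.$$
Therefore $\delta\le\ell^Cn^{-1/2}(N/n)^{-\omega/2}$, and (6.1) gives (U).

*Lower bound.* Let $X$ be uniform on $\mathcal X$, and let $U$ have density $\nu(u)\propto\{B^2-(u-\alpha)^2\}_+^3$. Given $U$, let $Z$ be uniform on the corresponding slice of $\mathcal Z$. The density of $Z$ is bounded below on a fixed ball, so C1 holds under both hypotheses when $M$ is large. Step 1 of the earlier lower bound applies to this $\nu$, including (6.6)–(6.8). It remains to choose $\eta$.

Construct $\Phi$, $I_0$ and $I_1$ from $(A+1/\ell,B-1/\ell,\alpha)$. The resulting exponent is $\omega'=\omega+O(1/\ell)$. Let $J$ be the inverse Joukowski map from the complement of $I_0$ onto the unit disc, with $J(\infty)=0$. It commutes with conjugation and satisfies $|J(z)|\asymp(1+|z|)^{-1}$. Define
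$$F(z)=J(z)^{-2}\int\frac{\zeta(u)}{z-e^{-u}}\,du.$$
By (a) and (b), the set $\{\Omega>\omega'+1/\ell\}$ has spherical distance at least $c\ell^{-2}$ from $[0,\infty]$. On this set, which contains $I_1$, the function $F$ is analytic, and $|F|\le C\delta\ell^6$ by (6.6).

Expand $F$ in a Laurent series in $\Lambda/\Phi$ on the annulus $1<|\Lambda/\Phi|<R$, where $R=\Lambda^{1-\omega'-1/\ell}$. The coefficients $f_j$ are real. They satisfy $f_j=f_{-j}$, because $F$ takes the same value on the two sides of $I_1$. Thus $|f_j|\le C\delta\ell^6R^{-|j|}$. By (d), the truncation
$$F_k=\sum_{|j|\le k}f_j(\Lambda/\Phi)^j$$
is analytic off $I_0$. Summing the bounds on the coefficients gives
$$\sup|F_k|\le\delta\ell^C\Lambda^{k\omega},\qquad\sup_{I_1}|F-F_k|\le\delta\ell^C\Lambda^{-k(1-\omega)}.$$

Apply (6.12) to $J^2F_k$. This gives a real function $\eta$, supported on $|u-\alpha|\le B-1/\ell$, such that
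$$J(z)^2F_k(z)=\int\frac{\eta(u)}{z-e^{-u}}\,du,\qquad|\eta|\le\delta\ell^C\Lambda^{k\omega}.$$
The left side is $O(|z|^{-2})$ at infinity, so $\int\eta=0$. For $|S|\le A+1/\ell$ and $z=-e^S\in I_1$, equation (6.7) gives
$$|\mathcal E(S,1)|=|zJ(z)^2(F_k-F)(z)|\le\delta\ell^C\Lambda^{-k(1-\omega)}.$$

Take $\delta=\ell^{-C'}n^{-1/2}(N/n)^{-\omega/2}$. Then $|\gamma^TX/r|\le A+1/\ell$, and
$$|\eta|\le\ell^{C-C'}n^{-1/2},\qquad|\mathcal E(S,1)|\le\ell^{C-C'}N^{-1/2}.$$
On the support of $\eta$ we have $\nu\ge c\ell^{-3}$. For $C'$ large, it follows that $|\eta|\le\nu/2$ and that the right side of (6.8) tends to zero. By (c), the two effective sample sizes agree up to $1+o(1)$. Pinsker's inequality gives (L). $\square$
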